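# Nearly Tight Bounds for Mixtures of Multistage Ranking Generators

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu's multistage generator fills the $n$ positions of a ranking in order, using a separate set of weights at each position. Xu conjectured that one such generator can reproduce any positive matrix of item-position probabilities (P-matrix). We ask how many generators must be mixed to achieve this, exactly or approximately.

Exact reproduction needs $\Theta(n^2)$ generators in the worst case. Approximate reproduction needs a number that does not depend on $n$. When the error is the total variation distance averaged over the positions, $K\ge2$ generators approximate every P-matrix with error $O(K^{-1/2}\log^3K)$. For every $n\ge13\sqrt K$ we construct a P-matrix on which the error is at least $1/(104\sqrt K)$, so the exponent $1/2$ is sharp. Both lower bounds remain true if each stage uses an arbitrary random preference order, drawn independently of the other stages. By comparison, mixtures of Thurstonian models can need $\Omega(n)$ components to reach error $1/5$.

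# Chapter 1. Introduction

A set of rankings is often reported as a table showing how frequently each item came first, second, and so on. Anyone who wants to simulate the population needs a random mechanism that agrees with this table.

A ranking of size $n$ assigns $n$ items to the positions $1,\dots,n$, one item to each. The *P-matrix* of a random ranking is $\mathbf P=(p_{ij})$, where $p_{ij}$ is the probability that item $i$ gets position $j$. By Birkhoff's theorem [2], the P-matrices are exactly the doubly stochastic matrices.

Xu [14] proposed a generator with $(n-1)^2$ parameters, as many as a P-matrix has. Conjecture 1 of that report says that the generator can produce every P-matrix with positive entries. The report closes by suggesting that, if so, the generator should fit a wider range of data than Thurstonian and distance-based models.

The usual remedy for a model that does not fit is to mix several copies of it. The number of copies required measures how far the conjecture is from the truth. We find very different answers for exact and for approximate fitting.

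For exact fitting of all positive P-matrices, the number lies between $\lfloor(n-1)/4\rfloor^2$ and $(n-1)^2+1$. Thus the conjecture fails for $n\ge9$. In the worst case a generator is worth no more, up to a constant factor, than a single fixed ranking.

For fitting all P-matrices of all sizes with a small average error $\eta$, the number lies between constant multiples of $\eta^{-2}$ and $\eta^{-2}\log^6(1/\eta)$. No finite number of Thurstonian models has this property. In this sense Xu's closing suggestion about Thurstonian models is correct.

Chapter 2 reviews the models and the related work. In Chapter 3 we give an algorithm that constructs the mixture, and we bound its error. Chapter 4 contains the examples that give the lower bounds. Exact fitting is treated in Chapter 5, and the remaining questions in Chapter 6.

# Chapter 2. Review of Related Theory

## 2.1 Multistage generators

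A *Xu generator* has nonnegative weights $c_{ij}$. At stage $j=1,\dots,n-1$, let $B$ be the set of items still available. Item $i\in B$ gets position $j$ with probability

$$\frac{c_{ij}}{\sum_{k\in B}c_{kj}}.\tag{2.1}$$

The denominator must be positive for every $B$ that can occur. The last item gets position $n$. Using the same weights at all stages gives Luce's model [13].

Our lower bounds concern a larger class. In an *independent-preference generator*, each stage $j$ draws an ordering of the items from its own arbitrary distribution, independently of the other stages. The stages act in the order $1,\dots,n$, and each takes the first available item in its ordering.

Every Xu generator is of this kind. Stage $j$ sorts the items by independent exponential variables with rates $c_{ij}$, and puts the items of weight zero last.

## 2.2 Mixtures

A *mixture* of $K$ generators chooses one of them with fixed probabilities and runs it. Its P-matrix is the corresponding convex combination.

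By the theorems of Birkhoff and Carathéodory, $(n-1)^2+1$ fixed rankings suffice for any P-matrix. Fixed rankings cannot give an approximation bound independent of $n$, since $K$ of them cover at most a fraction $K/n$ of the uniform matrix.

Mixtures of up to $n!$ Luce models approximate any distribution on rankings; see, for example, [1]. Huang [11] studies how many product distributions are needed to approximate the whole distribution of a random permutation. In our problem only the P-matrix is prescribed, and each stage reacts to earlier stages through the available set. We know of no earlier bound on the number of Xu generators that covers all P-matrices and is independent of $n$.

## 2.3 Rounding of fractional matchings

Filling positions one at a time with prescribed probabilities is closely related to online rounding. Devanur, Jain and Kleinberg [6] observed that lossless online rounding is impossible; see also [5, Appendix A]. Their example starts with choices from disjoint pairs, and so does ours in Section 4.1. Our example must also defeat mixtures that know the whole matrix in advance.

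Nearly lossless online rounding is possible when all entries are small. See Blikstad, Svensson, Vintan and Wajc [4] and the references there. Their probabilities depend on the execution history and are not restricted to the form (2.1).

Gao et al. [9] do use the form (2.1). They divide each target probability by a bound on the probability that the item is still available. We use the same kind of weights. Their guarantee leaves a constant probability that an item of total mass one is never selected.

We borrow three further ideas.

- Deleting one item changes a greedy matching along a single alternating path [3, 12].
- Uniformly random forced choices cause only logarithmically many further displacements, as in the lost boarding pass problem [10].
- A bipartite multigraph can be edge-coloured by repeated halving along trails [7]. We choose the halves at random, as in dependent rounding [8].

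The versions that we need are proved below.

# Chapter 3. Ranking Generation by Mixtures

## 3.1 The description of the error

For two P-matrices, put

$$d(\mathbf P,\hat{\mathbf P})=\frac1{2n}\sum_{i,j}|p_{ij}-\hat p_{ij}|=\frac1n\sum_{i,j}(p_{ij}-\hat p_{ij})_+,\tag{3.1}$$

where $x_+=\max(x,0)$. This is the total variation distance between corresponding columns, averaged over the columns. It lies between 0 and 1. All constants in our $O(\cdot)$ notation are absolute.

**Theorem 1.** *There is an absolute constant $A$ with the following property. For all $n,K\ge1$ and every $n\times n$ P-matrix $\mathbf P$, some mixture of at most $K$ Xu generators with positive weights has a P-matrix $\hat{\mathbf P}$ satisfying*

$$d(\mathbf P,\hat{\mathbf P})\le\frac{A\ln^3(2K)}{\sqrt K}.\tag{3.2}$$

The proof occupies this chapter. Each generator will fix some positions and fill the others at random.

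The main difficulty is that an error at one stage passes through the available set to later stages, and may be passed on many times. We use the mixture to give each random position a level, in such a way that errors move down through the levels. There will be only $O(\log K)$ levels.

## 3.2 The single generator

It is convenient to allow arbitrary nonnegative weights at all $n$ stages.

**Algorithm 1.** For $j=1,\dots,n$:

1. If some available item has positive weight, select an item according to (2.1).
2. Otherwise, say that stage $j$ *misses*, and select an available item uniformly.

Adding a sufficiently small positive number to every weight gives a Xu generator whose distribution is arbitrarily close to that of Algorithm 1. So it is enough to prove Theorem 1 for Algorithm 1.

For the analysis we also use the *skipping version*, in which a stage that misses selects nothing.

**Lemma 1.** *Let $F$ be the expected number of misses in the skipping version. For $0<a\le n$, the expected number of misses in Algorithm 1 is at most $a+F(1+\ln(n/a))$.*

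**Proof**

As in Section 2.1, give each stage an independent random ordered list of its items of positive weight. Fix these lists. Let run $t$ follow Algorithm 1 through stage $t$ and the skipping version afterwards. The runs share their uniform choices.

Put $k_j=n-j+1$. Let $\psi(k)=1+\ln(k/a)$ for $k>a$, and $\psi(k)=0$ otherwise. In run $t$, charge 1 for each miss at a stage $j\le t$ with $k_j>a$, and charge $\psi(k_j)$ for each miss at a stage $j>t$. Let $\Phi_t$ be the total charge.

Condition on run $t$. If stage $t+1$ does not miss, then $\Phi_{t+1}=\Phi_t$. Otherwise run $t+1$ removes a uniform item $x$ from the $k=n-t$ available items.

From then on, the available set of run $t+1$ is that of run $t$ with at most one item removed. Indeed, when run $t$ takes the extra item, run $t+1$ either takes another item, which becomes the extra one, or misses, after which the sets agree. Thus there is at most one new miss. It occurs no earlier than the stage at which run $t$ takes $x$, and does not occur if there is no such stage.

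Different items $x$ are taken at different stages. For $k>a$, the expected new charge is therefore at most

$$\frac1k\sum_{k'<k}\psi(k')\le\frac1k\int_a^k\Bigl(1+\ln\frac ya\Bigr)dy=\psi(k)-1.$$

The charge for stage $t+1$ itself falls by $\psi(k)-1$. For $k\le a$, no charge changes. Hence $E\Phi_n\le\Phi_0$.

At most $a$ stages have $k_j\le a$. Averaging over the lists completes the proof. ∎

Now fix an integer $L\ge1$. A *plan* consists of the following data.

- A partial matching of items to positions, written as a 0–1 matrix $\mathbf M=(m_{ij})$. The items it does not cover are *free*.
- A set $J$ of *open* positions, not covered by $\mathbf M$, each with a level $\lambda(j)\in\{1,\dots,L\}$. Positions that are neither matched nor open are *idle*.
- A nonnegative matrix $\mathbf T=(t_{ij})$, supported on free items and open positions, whose row sums are less than 1.

For a free item $i$, put

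$$q_{ij}=1-\sum_{s<j}t_{is},\qquad c_{ij}=\frac{t_{ij}}{q_{ij}}.\tag{3.3}$$

Whenever $t_{ij}>0$, a plan must satisfy three conditions:

(P1) $c_{ij}\le1/2$.

(P2) If $s>j$ and $t_{is}>0$, then $\lambda(s)\le\lambda(j)$.

(P3) $\sum_{s>j,\ \lambda(s)=\lambda(j)}t_{is}\le\frac34q_{i,j+1}$.

For the matched items put $c_{ij}=m_{ij}$. The *cost* $\rho$ of the plan is the number of idle positions plus $\sum_{j\in J}\rho_j$, where

$$\rho_j=\Bigl|\sum_it_{ij}-1\Bigr|+\Bigl(2\sum_it_{ij}c_{ij}\Bigr)^{1/2}+12L\max_ic_{ij}.\tag{3.4}$$

**Lemma 2.** *With the weights of a plan, Algorithm 1 has a P-matrix $\hat{\mathbf P}$ satisfying*

$$\sum_{i,j}(m_{ij}+t_{ij}-\hat p_{ij})_+\le236L^2(\rho+2^{-L}n).\tag{3.5}$$

**Proof**

We first derive an inequality that holds for both versions of the algorithm. Let $W$ be the expected number of items selected at misses, so that $W=0$ in the skipping version. Sums over $i$ run over free items.

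Let $A_{ij}$ indicate that $i$ is available at the start of stage $j$, and let $B_{ij}$ indicate that it is selected there. Let $\phi_{ij}$ be the conditional expectation of $B_{ij}$ given the earlier stages. Put $D_{ij}=c_{ij}A_{ij}-\phi_{ij}$.

Since $A_{i,s+1}=A_{is}-B_{is}$ and $q_{i,s+1}=q_{is}-t_{is}$, telescoping gives

$$\frac{A_{ij}}{q_{ij}}=1+\sum_{s<j}\frac{\phi_{is}-B_{is}}{q_{i,s+1}}+\sum_{s<j}\frac{D_{is}}{q_{i,s+1}}.\tag{3.6}$$

Define

$$d_{ij}=\sum_{s<j}\frac{E|D_{is}|}{q_{i,s+1}},\qquad g_j=\sum_it_{ij}d_{ij}.$$

Then $|EA_{ij}/q_{ij}-1|\le d_{ij}$, and consequently

$$|E\phi_{ij}-t_{ij}|\le t_{ij}d_{ij}+E|D_{ij}|.\tag{3.7}$$

For an open position $j$, the available weight is $Z_j=\sum_ic_{ij}A_{ij}$. Multiply (3.6) by $t_{ij}$ and sum over $i$. This gives

$$E|Z_j-1|\le\Bigl|\sum_it_{ij}-1\Bigr|+E|N_j|+g_j,\qquad N_j=\sum_{s<j}\sum_i\frac{t_{ij}(\phi_{is}-B_{is})}{q_{i,s+1}}.$$

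The terms of $N_j$, indexed by $s$, are martingale differences. Each stage selects at most one item, so

$$EN_j^2\le\sum_it_{ij}^2\sum_{s<j}\frac{E\phi_{is}}{q_{i,s+1}^2}.$$

By (P1), $t_{is}/q_{i,s+1}^2\le2(1/q_{i,s+1}-1/q_{is})$. Also, for $s<j$ we have $d_{is}\le d_{ij}$ and $q_{i,s+1}\ge q_{ij}$. With (3.7), these facts bound the inner sum by $(2+3d_{ij})/q_{ij}$. Writing $c=\max_ic_{ij}$, we get

$$E|N_j|\le\Bigl(2\sum_it_{ij}c_{ij}\Bigr)^{1/2}+\sqrt{3cg_j}.$$

Since $\sqrt{3cg_j}\le12Lc+g_j/(16L)$, it follows that

$$E|Z_j-1|\le\rho_j+\Bigl(1+\frac1{16L}\Bigr)g_j.\tag{3.8}$$

Write the left side as $y_j+f_j$, where $f_j=\Pr(Z_j=0)$ and $y_j$ is the contribution of the event $Z_j>0$. At any stage $s$, one of three things happens.

- The stage is open and does not miss. Then $D_{is}=c_{is}A_{is}(1-1/Z_s)$. So $\sum_i|D_{is}|=|Z_s-1|$, and only items with $t_{is}>0$ contribute.
- The stage is matched and does not miss. Then $D_{is}=0$ for all free $i$.
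- The stage misses. Then $\sum_i|D_{is}|$ is at most 1 in Algorithm 1, and is 0 in the skipping version.

Give each open position the multiplier $\omega_j=L+\lambda(j)$. We have

$$\sum_{j\in J}\omega_jg_j=\sum_{i,s}w_{is}E|D_{is}|,\qquad w_{is}=\sum_{j\in J,\ j>s}\frac{\omega_jt_{ij}}{q_{i,s+1}}.$$

Because $\sum_{j>s}t_{ij}\le q_{i,s+1}$, we always have $w_{is}\le2L$. When $t_{is}>0$, conditions (P2) and (P3) give $w_{is}\le\omega_s-\frac14$. After multiplication by $1+1/(16L)$, these bounds are at most $3L$ and $\omega_s-\frac18$. Therefore (3.8) yields

$$\sum_{j\in J}\omega_j(y_j+f_j)\le2L\sum_{j\in J}\rho_j+\sum_{j\in J}\Bigl(\omega_j-\frac18\Bigr)y_j+3LW,$$

and so

$$\frac18\sum_{j\in J}y_j+L\sum_{j\in J}f_j\le2L\sum_{j\in J}\rho_j+3LW.\tag{3.9}$$

We use (3.9) twice. In the skipping version, $W=0$ and matched positions never miss. Hence the expected number of misses is at most $2\rho$. Lemma 1, with $a=2^{-L}n$, now shows that Algorithm 1 has

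$$W\le2^{-L}n+4L\rho.\tag{3.10}$$

Next, apply (3.9) to Algorithm 1. It gives

$$\sum_{i,s}E|D_{is}|\le\sum_{j\in J}y_j+W\le16L\rho+25LW.$$

We have $\sum_jt_{ij}d_{ij}\le\sum_sE|D_{is}|$. So, by (3.7), the free items contribute at most $32L\rho+50LW$ to the left side of (3.5). A matched pair fails only when its position misses, so the matched items contribute at most $W$. Substituting (3.10) proves the lemma. ∎

## 3.3 The random edge colouring

We shall obtain $K$ plans from the colour classes of a graph. An edge colouring is *proper* if each colour class is a matching. We need the sets of vertices covered by the colours to be only weakly correlated.

**Lemma 3.** *Let $K$ be a power of 2, and let $G$ be a bipartite multigraph of maximum degree at most $K$. Put $x_u=\deg(u)/K$. There are a random proper $K$-colouring of the edges and numbers $b_{uw}=b_{wu}\ge0$, with $\sum_{w\ne u}b_{uw}\le x_u$, that have the following properties.*

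*Let $X_u$ indicate that a uniformly chosen colour covers $u$. Let $S_{uw}$ be the fraction of colours that cover both $u$ and $w$. For $u\ne w$,*

$$EX_uX_w\le x_ux_w+b_{uw},\tag{3.11}$$

$$E|S_{uw}-x_ux_w|\le b_{uw}+\sqrt{(x_ux_w+b_{uw})/K}.\tag{3.12}$$

*If $0\le a_w\le a$ for all $w\ne u$, and $\sigma^2=\sum_{w\ne u}a_w^2x_w$, then*

$$E\Bigl[X_u\Bigl|\sum_{w\ne u}a_w(X_w-x_w)\Bigr|\Bigr]\le x_u(2\sigma+3a).\tag{3.13}$$

**Proof**

Suppose a subgraph has maximum degree at most $k$, where $k$ is even. At each vertex, pair the incident edges by a fixed rule, leaving one over if the degree is odd. The pairs link the edges into trails. Closed trails have even length. Each vertex of odd degree is an end of exactly one open trail, and we call the two ends of such a trail *partners*.

Assign the edges of each trail alternately to two halves, using an independent fair coin for each trail. Each half has maximum degree at most $k/2$. Repeating this for $k=K,K/2,\dots,2$ gives the colouring. Note that $\sum1/k<1$ over these values.

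Follow the subgraphs that lead to the chosen colour. Let $z_u$ be the current degree of $u$ divided by $k$. It starts at $x_u$ and ends at $X_u$. Its increment $\xi_u$ is 0 at even degree and $\pm1/k$ at odd degree. The signs are fair, and independent on different trails. Thus $z_u$ is a martingale, and $\xi_u^2\le z_u/k$.

Put

$$b_{uw}=\sum_kk^{-2}\Pr(u\text{ and }w\text{ are partners at step }k).$$

Then $\sum_wb_{uw}=\operatorname{Var}X_u\le x_u$. The product $\xi_u\xi_w$ has conditional mean zero unless $u$ and $w$ are partners. So at every step

$$Ez_uz_w\le x_ux_w+b_{uw},\tag{3.14}$$

which includes (3.11).

For (3.12), average $z_uz_w$ over all $K/k$ current subgraphs. This average starts at $x_ux_w$ and ends at $S_{uw}$. A step adds the average of $\xi_u\xi_w$ over the subgraphs.

The terms in which $u$ and $w$ are partners have total expected absolute value $b_{uw}$. Given the earlier steps, the other terms of a step are independent and have mean zero. Their total variance is at most

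$$\sum_k\frac kKE\xi_u^2\xi_w^2\le\sum_k\frac{x_ux_w+b_{uw}}{Kk}\le\frac{x_ux_w+b_{uw}}K.$$

This proves (3.12).

For (3.13), let $V=\sum_{w\ne u}a_w(z_w-x_w)$, and let $\Delta$ be its increment. Let $g$ be the largest value of $Ez_uV^2$ during the process. By symmetry of the signs, a step increases $Ez_uV^2$ by $E[z_u\Delta^2+2V\xi_u\Delta]$. Conditionally on the current subgraph,

$$E\Delta^2\le\frac2k\sum_{w\ne u}a_w^2z_w,\qquad|E\xi_u\Delta|\le\frac{az_u}k.$$

Use (3.14) and the Cauchy–Schwarz bound $Ez_u|V|\le\sqrt{x_ug}$, and sum over $k$. We obtain

$$g\le2x_u(\sigma^2+a^2)+2a\sqrt{x_ug}\le2x_u\sigma^2+4x_ua^2+g/2.$$

Hence $g\le x_u(4\sigma^2+8a^2)$. The left side of (3.13) is at most $\sqrt{x_ug}$, and the result follows. ∎

## 3.4 The algorithm for choosing the parameters

We may assume that $K=4^{L+1}$ with $L\ge1$. Indeed, Theorem 1 is trivial for $K<16$, and rounding $K$ down changes only the constant. Put

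$$\varepsilon=2^{-L},\qquad\delta=\frac1K=\frac{\varepsilon^2}4,\qquad\theta_\ell=2^{\ell-1}\varepsilon\quad(1\le\ell\le L).$$

Note that $\varepsilon$ is a multiple of $\delta$.

**Algorithm 2**

1. Write $p_{ij}=h_{ij}+r_{ij}$, where $h_{ij}$ is a multiple of $\delta$ and $0\le r_{ij}<\delta$. Put $r_i=\sum_jr_{ij}$, which is also a multiple of $\delta$.

2. Give the cell $(i,j)$ level $\ell$ if $\theta_\ell<\sum_{s\ge j}r_{is}\le2\theta_\ell$. If this tail sum is at most $\varepsilon$, discard the remainder $r_{ij}$.

3. For each pair $v=(j,\ell)$, let $e_{iv}=r_{ij}$ if $(i,j)$ has level $\ell$, and $e_{iv}=0$ otherwise. Put $\nu_v=\sum_ie_{iv}$. If $\nu_v<\varepsilon$, discard $v$ and its remainders. Otherwise retain $v$, and put $\mu_v=\delta\lfloor\nu_v/\delta\rfloor$.

4. Form a multigraph as follows. Join item $i$ to position $j$ by $Kh_{ij}$ edges. Join $i$ to a new vertex $i^*$ by $Kr_i$ edges. For each retained $v=(j,\ell)$, join $j$ to a new vertex $v$ by $K\mu_v$ edges. Colour the edges as in Lemma 3.

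5. For each colour, let $\mathbf M$ consist of its item-position edges. Let $X_i$ and $Y_v$ indicate that it covers $i^*$ and $v$. If $Y_v=1$ for $v=(j,\ell)$, make $j$ open with level $\ell$, and put
$$t^\circ_{ij}=\frac{e_{iv}X_i}{r_i\mu_v}\quad\text{whenever }e_{iv}>0.\tag{3.15}$$
All other $t^\circ_{ij}$ are zero.

6. In each row $i$, compare the sum of the $t^\circ_{ij}$ of level $\ell$ with $\sum_ve_{iv}/r_i$, where $v$ runs over the retained pairs of level $\ell$. If the first sum is larger, scale its terms down until the two are equal. Call the result $\mathbf T$.

The graph in Step 4 is bipartite. Items have degree exactly $K$, and all other vertices have degree at most $K$. In particular, $X_i=1$ exactly when $i$ is free.

For a retained pair $v$ of level $\ell$, we have

$$\varepsilon\le\mu_v\le\nu_v<\mu_v+\delta\le2\mu_v,\qquad r_i>\theta_\ell\ge\varepsilon\ \text{ if }e_{iv}>0.\tag{3.16}$$

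The total mass discarded in Steps 2 and 3 is at most $(L+1)\varepsilon n$.

**Lemma 4.** *Every colour gives a plan. If $v=(j,\ell)$ and $Y_v=1$, then*

$$c_{ij}\le\frac{2e_{iv}}{\mu_v\theta_\ell}.\tag{3.17}$$

**Proof**

Tail sums do not increase along a row, which gives (P2).

Suppose $t_{ij}>0$ and the cell has level $\ell$. Let $\tau$ be the first tail sum of row $i$ that is at most $\theta_\ell$. Then $\tau>\theta_\ell-\delta\ge\frac78\theta_\ell$.

By Step 6, the entries of $\mathbf T$ in row $i$ with level at least $\ell$ sum to at most $1-\tau/r_i$. Let $u$ be the sum in (P3). It follows that

$$q_{i,j+1}\ge u+\frac\tau{r_i},\qquad u\le\frac{2\theta_\ell}{r_i}.$$

So $u/q_{i,j+1}\le16/23<3/4$, which is (P3).

We also have $q_{ij}\ge q_{i,j+1}\ge\theta_\ell/(2r_i)$. Applied to the last positive entry, this shows that the row sum is less than 1. Together with (3.15), it gives (3.17). Finally, (3.17) is at most $2\delta/\varepsilon^2=1/2$, which is (P1). ∎

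In the next lemma a bar denotes the average over the $K$ colours.

**Lemma 5.** *The plans of Algorithm 2 satisfy*

$$E\sum_{i,j}(p_{ij}-\bar m_{ij}-\bar t_{ij})_+=O(L\varepsilon n),\qquad E\bar\rho=O(L\varepsilon n).\tag{3.18}$$

**Proof**

Expectations include a uniform choice of colour where needed. We have $EX_i=r_i$ and $EY_v=\mu_v$. Write $b_{iv}$ for the number that Lemma 3 assigns to $i^*$ and $v$, so that $\sum_ib_{iv}\le\mu_v$.

Fix a level $\ell$, put $\theta=\theta_\ell$, and let $v=(j,\ell)$ run over its retained pairs. Terms with $e_{iv}=0$ are omitted. There are at most $n$ such pairs. Each row has remainder at most $2\theta$ at this level, so $\sum_v\nu_v\le2\theta n$. By Cauchy–Schwarz and $\theta\ge\varepsilon$,

$$\sum_v\sqrt{\delta\nu_v/\theta}\le\varepsilon n,\qquad\sum_v\delta/\theta\le\varepsilon n.\tag{3.19}$$

We bound four contributions of this level.

*(a) The error of the average before scaling.* The average of $t^\circ_{ij}$ at a cell of this level is $e_{iv}S_{i^*v}/(r_i\mu_v)$. Since $r_i\mu_v\ge\delta$, the right side of (3.12) is at most $\sqrt{\delta r_i\mu_v}+2b_{iv}$. The expected total deviation from the numbers $e_{iv}$ is therefore at most

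$$\sum_{i,v}e_{iv}\left(\sqrt{\frac\delta{r_i\mu_v}}+\frac{2b_{iv}}{r_i\mu_v}\right)\le\sum_v\left(\sqrt{\frac{2\delta\nu_v}\theta}+\frac{2\delta}\theta\right)=O(\varepsilon n).$$

*(b) The mass removed in Step 6.* In row $i$ this is

$$\frac{X_i}{r_i}\Bigl(\sum_v\frac{e_{iv}}{\mu_v}(Y_v-\mu_v)\Bigr)_+.$$

By (3.13), its expectation is at most $2(\sum_ve_{iv}^2/\mu_v)^{1/2}+3\delta/\varepsilon$. We have $\sum_{i,v}e_{iv}^2/\mu_v\le2\delta n$. By Cauchy–Schwarz, the sum over all rows is $O(\varepsilon n)$.

*(c) The first term of (3.4).* Before scaling,

$$Y_v\Bigl|\sum_it^\circ_{ij}-1\Bigr|\le\frac{Y_v}{\mu_v}\left(\Bigl|\sum_i\frac{e_{iv}}{r_i}(X_i-r_i)\Bigr|+\delta\right).$$

By (3.13), the expectation is at most $2\sqrt{\delta\nu_v/\theta}+3\delta/\theta+\delta$. The sum over $v$ is $O(\varepsilon n)$. Scaling adds at most the mass counted in (b).

*(d) The second term of (3.4).* By Cauchy–Schwarz, (3.11), (3.15) and (3.17),

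$$E\Bigl[Y_v\Bigl(\sum_it_{ij}c_{ij}\Bigr)^{1/2}\Bigr]\le\left(\mu_v\sum_i\frac{2e_{iv}^2(r_i\mu_v+b_{iv})}{r_i\mu_v^2\theta}\right)^{1/2}\le\left(\frac{2\delta\nu_v}\theta+\frac{2\delta^2}{\theta^2}\right)^{1/2}.$$

The sum over $v$ is again $O(\varepsilon n)$.

Now sum over the levels. We have $\bar m_{ij}=h_{ij}$ exactly. So (a), (b) and the bound on the discarded mass prove the first part of (3.18).

For the second part, (c) and (d) handle two terms of (3.4). By (3.17), $E[Y_v\max_ic_{ij}]\le2\delta/\theta_\ell$. The third term therefore contributes at most

$$12Ln\sum_\ell\frac{2\delta}{\theta_\ell}\le12L\varepsilon n.$$

The average number of idle positions is $\sum_j(1-\deg(j)/K)$. This equals the discarded mass plus $\sum_v(\nu_v-\mu_v)$, summed over all retained pairs. It is at most $(L+1)\varepsilon n+L\delta n$. ∎

**Proof of Theorem 1**

Run Algorithm 1 with one of the $K$ plans, chosen uniformly. Let $\hat{\mathbf P}$ be the P-matrix of this mixture. By Lemmas 2 and 5,

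$$n\,E\,d(\mathbf P,\hat{\mathbf P})\le E\sum_{i,j}(p_{ij}-\bar m_{ij}-\bar t_{ij})_++236L^2(E\bar\rho+\varepsilon n)=O(L^3\varepsilon n).$$

Some colouring does at least as well as the expectation. Since $\varepsilon=2/\sqrt K$ and $L\le\log_4K$, this proves (3.2). ∎

# Chapter 4. Examples

We now give two matrices that are hard to fit.

## 4.1 A matrix that needs many generators

Fix $r\ge1$. Take the $4r+1$ items $a_k,a'_k,b_k,b'_k$ $(1\le k\le r)$ and $t$. Table 4.1 lists the positions in the order in which they are filled, with the items allowed at each.

**Table 4.1: The Allowed Cells**

| Positions | Allowed items |
|---|---|
| $A_k$, for $k=1,\dots,r$ | $a_k,\ a'_k$ |
| $B_l$, for $l=1,\dots,r$ | $b_l,\ b'_l$ |
| $S$ | $a_1,\dots,a_r$ |
| $A'_k$, for $k=1,\dots,r$ | $a'_k,\ b_1,\dots,b_r$ |
| $B'_l$, for $l=1,\dots,r$ | $b'_l,\ t$ |

Consider a ranking that uses only allowed cells. Position $S$ holds some $a_k$, and item $t$ occupies some $B'_l$. Then $A_k$ must hold $a'_k$, and $b'_l$ must occupy $B_l$.

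For $u\ne k$, item $a_u$ must occupy $A_u$, and so $a'_u$ occupies $A'_u$. For $u\ne l$, position $B'_u$ must hold $b'_u$, and so $B_u$ holds $b_u$. This leaves $b_l$ for $A'_k$.

There are thus exactly $r^2$ allowed rankings $\pi_{kl}$. Only $\pi_{kl}$ uses the cell $(b_l,A'_k)$, which we call its *private cell*. Let $\mathbf P_r$ be the P-matrix of a uniformly chosen allowed ranking. Each private cell has probability $1/r^2$.

We need one fact about parity.

**Lemma 6.** *For any finite vector $\beta$ of independent bits there is a pattern $z$ such that*

$$\Pr(\beta\text{ has even sum and }\beta\ne z)\le1/2.$$

**Proof**

Let $z$ be a most likely pattern. Bit $u$ differs from $z_u$ with some probability $x_u\le1/2$. Let $p_0$ and $p_1$ be the probabilities of an even and an odd number of differences. Then

$$0\le p_0-p_1=\prod_u(1-2x_u)\le\prod_u(1-x_u)=\Pr(\beta=z).$$

If $z$ has odd sum, the probability in the lemma is $p_1\le1/2$. Otherwise it is $p_0-\Pr(\beta=z)\le p_1\le1/2$. ∎

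**Theorem 2.** *Let $K\ge1$ and $n\ge13\sqrt K$. There is an $n\times n$ P-matrix $\mathbf P$ such that the P-matrix $\hat{\mathbf P}$ of every mixture of $K$ independent-preference generators satisfies*

$$d(\mathbf P,\hat{\mathbf P})\ge\frac1{104\sqrt K}.\tag{4.1}$$

**Proof**

Put $r=\lceil2\sqrt K\rceil$ and $s=4r+1$, so that $s\le13\sqrt K\le n$. Let $\mathbf P$ be block diagonal, with $\lfloor n/s\rfloor$ copies of $\mathbf P_r$ followed by an identity matrix.

Fix one copy and one generator. For each of the first $2r$ positions of the copy, record a bit. It equals 1 if the ordering drawn at that position puts its allowed primed item before its allowed unprimed item. These bits are independent.

Suppose the positions of the copy receive the ranking $\pi_{kl}$. At each of the first $2r$ positions both allowed items were then available, because the one not selected is placed later. So the bits are 1 at $A_k$ and $B_l$, and 0 elsewhere. This pattern has even sum and determines $(k,l)$.

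By Lemma 6, we can set aside at most one allowed ranking so that all the others together have probability at most $1/2$. Mark the private cell of that ranking. Do this for each of the $K$ generators.

Let $\mathcal S$ consist of the marked cells and all zero cells of $\mathbf P$ in the columns of this copy. Each generator uses a cell of $\mathcal S$ with probability at least $1/2$. Hence

$$\sum_{(i,j)\in\mathcal S}(\hat p_{ij}-p_{ij})\ge\frac12-\frac K{r^2}\ge\frac14.$$

Different copies have disjoint columns, and there are at least $n/(2s)$ copies. Therefore $d(\mathbf P,\hat{\mathbf P})\ge1/(8s)$, which gives (4.1). ∎

## 4.2 A matrix that needs many Thurstonian models

A Thurstonian model ranks the items by sorting independent random variables $U_1,\dots,U_n$. We allow arbitrary continuous distribution functions $F_1,\dots,F_n$. This includes the shift models discussed in [14], and hence Luce's model.

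For even $n$, let $\mathbf P^{\rm par}$ have entry $2/n$ when $i+j$ is even, and 0 otherwise. One Xu generator produces it, with weight 1 on the cells where $i+j$ is even and weight 0 elsewhere.

**Theorem 3.** *For even $n$, the P-matrix $\hat{\mathbf P}$ of every mixture of $K$ Thurstonian models satisfies*

$$d(\mathbf P^{\rm par},\hat{\mathbf P})\ge\frac14-\frac{84K}n.\tag{4.2}$$

**Proof**

Consider one model. Choose medians $m_i$ with $F_i(m_i)=1/2$, and put

$$k(x)=\#\{i:m_i<x\},\qquad s(x)=\sum_i\min(F_i(x),1-F_i(x)).$$

Divide the line into at most $n/20+1$ intervals according to the value of $\lfloor k(x)/20\rfloor$. Mark the cells $(i,j)$ with $|j-k(m_i)|<40$. Their total mass in $\mathbf P^{\rm par}$ is at most 80.

We bound the expected number of items that occupy an unmarked cell with $i+j$ even. Condition on $U_i=x$. There are three cases.

First, suppose $s(x)>2$. The rank of $i$ has any given parity with probability at most

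$$\frac12+\frac12\prod_{l\ne i}|1-2F_l(x)|\le\frac{1+e^{-3}}2<0.53.$$

Second, suppose $s(x)\le2$ and $x$ lies in the same interval as $m_i$. The expected number of $l\ne i$ for which exactly one of $U_l<x$ and $m_l<x$ holds is at most 2. If this number is below 20, item $i$ occupies a marked cell. By Markov's inequality, it occupies an unmarked cell with probability at most $0.1$.

Third, suppose $s(x)\le2$ and $x$ lies in a different interval from $m_i$. We bound how often this case occurs. Fix an interval, and let $B$ be its set of points with $s\le2$. If $B$ is nonempty and some medians lie in earlier intervals, put $x_0=\inf B$. Summing over the items with those medians gives

$$\sum_i\Pr(U_i\in B)\le\sum_i(1-F_i(x_0))\le s(x_0)\le2,$$

where the last step uses continuity. The same bound holds for medians in later intervals. So the expected number of items in the third case is at most $4(n/20+1)$.

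Altogether, the model puts mass at most $0.73n+4$ on unmarked cells with $i+j$ even. For a mixture, take the union of the marked sets. Then

$$\sum_{i,j}\min(p^{\rm par}_{ij},\hat p_{ij})\le80K+0.73n+4.$$

The left side equals $n(1-d(\mathbf P^{\rm par},\hat{\mathbf P}))$, and (4.2) follows. ∎

# Chapter 5. More Discussion on Exact Fitting

Let $K^*(n)$ be the least $K$ such that every positive $n\times n$ P-matrix is produced by a mixture of $K$ Xu generators. Conjecture 1 of [14] states that $K^*(n)=1$.

**Theorem 4.** *For $n\ge9$,*

$$\left\lfloor\frac{n-1}4\right\rfloor^2\le K^*(n)\le(n-1)^2+1.\tag{5.1}$$

*The lower bound also holds for independent-preference generators.*

**Proof**

Put $r=\lfloor(n-1)/4\rfloor$, and let $\mathbf P$ consist of one block $\mathbf P_r$ followed by an identity matrix.

Suppose a mixture of independent-preference generators produces $\mathbf P$. Each component of positive probability avoids the zero cells almost surely. Its $2r$ bits, defined in the proof of Theorem 2, then have even sum almost surely. Independent bits whose sum has constant parity are themselves constant. So the component always produces the same $\pi_{kl}$. All $r^2$ private cells must be used, and thus there are at least $r^2$ components.

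An independent-preference generator is specified by $n$ distributions on a finite set, and its P-matrix depends continuously on them. Hence the P-matrices of mixtures of $r^2-1$ such generators form a compact set. This set excludes $\mathbf P$, so it also excludes all positive P-matrices sufficiently close to $\mathbf P$. This proves the lower bound.

For the upper bound, every permutation matrix is a limit of P-matrices of Xu generators with positive weights. The convex hull of these P-matrices is therefore dense in the polytope of doubly stochastic matrices. A dense convex subset of a polytope contains its relative interior, which here consists of the positive matrices. The polytope has dimension $(n-1)^2$, so Carathéodory's theorem completes the proof. ∎

# Chapter 6. Concluding remarks

For $1\le K\le n^2/169$, the worst-case error of the best mixture of $K$ Xu generators lies between

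$$\frac1{104\sqrt K}\qquad\text{and}\qquad\frac{A\ln^3(2K)}{\sqrt K}.$$

The same bounds hold for independent-preference generators. Replacing Xu's weights by an arbitrary distribution of preference orders at each stage can therefore improve the worst-case error, in this range, by at most a factor $O(\ln^3(2K))$.

Algorithm 2 uses a number of arithmetic operations polynomial in $n$ and $K$, and attains the upper bound in expectation. Unlike the estimation algorithm of [14], it never computes the P-matrix of a generator. We have not optimised its constants, and the bound is informative only for large $K$.

Three questions remain. We do not know whether the logarithmic factor can be removed. Theorem 1 controls the average error over the positions, and does not give a comparable bound for the worst position. Finally, our lower bounds use the fixed order of the stages. If each component may fill the positions in an order of its own, the number of components needed may be smaller.
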